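# A Short Proof of the Early-Time Linearity of Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Xiao, Adlam and Pennington (2020) proved that, on high-dimensional subgaussian inputs, a two-layer network trained by gradient descent initially follows a linear model. They give three theorems, for training the first layer, the second layer, or both. We prove all three by one short argument. The main step is to measure the error in the Neural Tangent Kernel (NTK) relative to the linear model's kernel plus a ridge term, the inverse of the training time. In this norm, a single energy estimate controls the movement of the weights, the discrepancy on the training data, and the discrepancy on fresh data. The conclusion is also slightly stronger: width $d^{1+\alpha}$ suffices in every case, including those that previously required $d^{2+\alpha}$, and the population bound does not depend on the number of iterations.

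## 1 Introduction

Large neural networks can fit arbitrary labels, yet the functions that gradient descent finds on real data tend to generalize (Zhang et al., 2017). One proposed reason is that training passes through simple functions first. Nakkiran et al. (2019) observed that a linear classifier accounts for much of a network's early performance. Hu et al. (2020) turned this into a theorem for two-layer networks: in input dimension $d$, for a training time of order $d\log d$, the network agrees with an explicit linear model on both the training set and the input distribution.

Their proof is long. It approximates the NTK (Jacot et al., 2018) in spectral norm, using different arguments for the two layers. It then compares the two trajectories on the training set. A further argument, based on an auxiliary model and Rademacher complexity, extends the comparison to the distribution.

In this work we show that a change of norm removes most of this. Let $K$ be the kernel matrix of the linear model on the training points together with equally many fresh points, and let $\tau$ be the training time. We measure errors relative to $K+I/\tau$. Such a bound is easier to prove than a spectral-norm bound, because it tolerates larger errors where $K$ is large. It is also sufficient, because gradient descent damps those directions quickly.

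**Related work.** The closest work is Hu et al. (2020), whose proof of these theorems is the only one we know. The statement, the linear models and the plan of comparing kernels are theirs. We also borrow their averaged Jacobian, their Cauchy–Schwarz bound on the length of the trajectory, and their use of a fresh sample. Lemma C.3 condenses their Jacobian perturbation argument, which counts sign changes as in Du et al. (2019). None of their results is assumed.

Approximation relative to a regularized kernel is standard for random features (Avron et al., 2017; Bach, 2017; Rudi and Rosasco, 2017), and Montanari and Zhong (2022) prove relative concentration of the NTK on spherical data. A ridge equal to the inverse training time appears in analyses of early stopping, such as Carratino et al. (2018) and Nguyen and Mücke (2023). The latter treat two-layer networks, but with smooth activations, a source condition on the target, and a higher power of $d$ in the width. Lemma B.1 is a discrete form of the usual energy estimate for parabolic equations (Evans, 2010, Section 7.1).

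The linearization of high-dimensional kernel matrices goes back to El Karoui (2010), whose fourth-moment computation Hu et al. invoke. Kaushik et al. (2025) replace such computations by decoupling. We need neither, since we treat the quadratic term as a Gram matrix of independent vectors, a device used for example by Mei et al. (2022). Hermite expansions of network kernels follow Daniely et al. (2016).

**Paper organization.** Section 2 fixes notation. Section 3 states the theorem and outlines the argument, and Section 4 concludes. The appendices contain the complete proof.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. For positive definite $H$, put $\|a\|_H=\|H^{1/2}a\|$. The letter $g$ denotes a standard Gaussian variable.

As in Hu et al., $d$ is sufficiently large and the sample size satisfies $n\le d^{O(1)}$. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ hide factors that depend only on the constants in the hypotheses, and $\tilde O(\cdot)$ also hides powers of $\log d$. We write $a\ll b$ when $a/b$ is at most a sufficiently small constant.

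"With high probability" means with probability tending to $1$ as $d\to\infty$. By Markov's inequality, a nonnegative variable is with high probability at most $\log d$ times its mean. Hence a $\tilde O$ bound in expectation also holds with high probability.

## 3 Two-Layer Neural Networks

The network has even width $m$ and computes
$$f(x;W,v)=\frac1{\sqrt m}\sum_{l=1}^m v_l\,\phi\big(w_l^\top x/\sqrt d\big).$$
The initialization is symmetric. For $l\le m/2$, draw $w_l(0)\sim\mathcal N(0,I_d)$ and $v_l(0)\sim\mathsf{Unif}\{\pm1\}$ independently, and set $w_{l+m/2}(0)=w_l(0)$ and $v_{l+m/2}(0)=-v_l(0)$. The initial network is therefore identically zero.

Given samples $(x_i,y_i)_{i\le n}$ with arbitrary labels $|y_i|\le1$, we run gradient descent (GD) with step size $\eta$ on the loss $\frac1{2n}\sum_{i\le n}(f(x_i)-y_i)^2$. Let $\lambda_j=1$ if layer $j$ is trained and $\lambda_j=0$ if it is frozen, with at least one layer trained. The vector $\theta$ collects the trained parameters. After $t$ steps, the parameters are $\theta_t$ and the network is $f_t$.

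**Assumption 3.1 (input distribution).** The inputs are i.i.d. with law $\mathcal D$ and have the form $x=\Sigma^{1/2}\bar x$. Here $\operatorname{Tr}\Sigma=d$, $\|\Sigma\|=O(1)$, and $\bar x$ has independent $O(1)$-subgaussian coordinates with mean $0$ and variance $1$.

**Assumption 3.2 (activation function).** The function $\phi$ is fixed. Either (i) $\phi'$ and $\phi''$ are bounded, or (ii) $\phi(p)=p$ for $p\ge0$ and $\phi(p)=\beta p$ for $p<0$, where $\beta$ is a constant and $\phi'(0):=1$.

For the analysis only, draw $n$ further inputs $x_{n+1},\dots,x_{2n}\sim\mathcal D$, independent of everything else. Put $z_i=x_i/\sqrt d$ and $S=\Sigma/d$, so that $\|S\|\lesssim1/d$ and $\|S\|_F^2\lesssim1/d$. Let $Z$ and $Q$ be the matrices whose $2n$ rows are $z_i$ and $\operatorname{vec}(z_iz_i^\top-S)$, respectively.

**Claim 3.1.** *Let $n\gtrsim d^{1+\alpha}$ with $\alpha\in(0,\frac14)$, and let $\delta=C\sqrt{(\log n)/d}$ for a large constant $C$. With high probability,*
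$$\big|\|z_i\|-1\big|\le\delta,\quad |z_i^\top z_j|\le\delta\ \ (\text{all } i\ne j),\qquad \|Z\|^2\lesssim \frac nd,\qquad \|Q\|^2=\tilde O\Big(\frac n{d^{1+\alpha}}\Big).$$

### 3.1 Training One or Both Layers

Define the constants
$$\zeta=\mathbb E\phi'(g),\quad \vartheta_0=\mathbb E\phi(g),\quad \vartheta_1=\mathbb E[g\phi'(g)],\quad \vartheta_2=\mathbb E[(\tfrac12g^3-g)\phi'(g)],\quad \nu=\vartheta_1\sqrt{\operatorname{Tr}[\Sigma^2]/d},$$
and the feature map
$$\psi(x)=\begin{bmatrix}\sqrt{(\lambda_1+\lambda_2)/d}\;\zeta x\\ \sqrt{(\lambda_1+\lambda_2/2)/d}\;\nu\\ \lambda_2\,q(x)\end{bmatrix},\qquad q(x)=\vartheta_0+\vartheta_1\Big(\tfrac{\|x\|}{\sqrt d}-1\Big)+\vartheta_2\Big(\tfrac{\|x\|}{\sqrt d}-1\Big)^2.$$
Let $f_t^{\rm lin}$ be the linear model in these features after $t$ steps of GD from zero, with the same loss and step size. The three choices of $(\lambda_1,\lambda_2)$ give exactly the three linear models of Hu et al.

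**Theorem 3.2 (main theorem).** *Fix $\alpha\in(0,\frac14)$ and any $c>0$. Suppose that Assumptions 3.1 and 3.2 hold, that $n\gtrsim d^{1+\alpha}$ and $m\gtrsim d^{1+\alpha}$, and that*
$$\eta\ll\begin{cases}d&\text{if }\lambda_2=0,\\ d/\log n&\text{if }\lambda_2=1\text{ and }\vartheta_0=0,\\ 1&\text{otherwise.}\end{cases}$$
*Then with high probability, every iteration $0\le t\le T=c\,d\log d/\eta$ satisfies*
$$\frac1n\sum_{i=1}^n\big(f_t(x_i)-f_t^{\rm lin}(x_i)\big)^2\le d^{-\alpha/4},\qquad \mathbb E_{x\sim\mathcal D}\Big[\min\big\{(f_t(x)-f_t^{\rm lin}(x))^2,1\big\}\Big]\le d^{-\alpha/4}.$$

This contains Theorems 3.2, 3.5 and D.1 of Hu et al. They require $m\gtrsim d^{2+\alpha}$ when both layers are trained, and also when only the second is trained and $\vartheta_0\ne0$. Their population bound has an additional term $\sqrt{(\log T)/n}$ whenever the first layer is trained.

### 3.2 Proof Sketch of Theorem 3.2

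We follow the predictions on all $2n$ inputs. Let $u(\theta)=n^{-1/2}(f(x_i;\theta))_{i\le2n}$, and let $J(\theta)$ be its Jacobian. Define
$$K=\tfrac1n\big[\psi(x_i)^\top\psi(x_j)\big]_{i,j\le2n},\qquad \tau=\eta T=c\,d\log d,\qquad H=K+I/\tau .$$
The *relative norm* of a matrix $M$ is $\|M\|_{\rm rel}=\|H^{-1/2}MH^{-1/2}\|$. Directly from the definition,
$$\|K\|_{\rm rel}\le1,\qquad \|M\|_{\rm rel}\le\tau\|M\|,\qquad \|Ma\|_{H^{-1}}\le\|M\|_{\rm rel}\|a\|_H. \tag{1}$$

**Proposition 3.3.** *Let $\mathcal B$ be the Euclidean ball of radius $R=\sqrt d\log d$ around $\theta_0$. In the setting of Theorem 3.2, there is $\epsilon=\tilde O(d^{-\alpha/6})$ such that, with high probability,*
$$\|J(\theta)J(\theta')^\top-K\|_{\rm rel}\le\epsilon\qquad\text{for all }\theta,\theta'\in\mathcal B.$$

The choice of norm explains the improved width. If the second layer is trained and $\vartheta_0\ne0$, then $K$ has an eigenvalue of order $1$. The sampling error bound in spectral norm is then about $m^{-1/2}$, and pushing it below $1/\tau$ takes more than $d^2$ neurons. In the relative norm the bound is about $\sqrt{\tau/m}$, whatever the value of $\vartheta_0$.

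Given the proposition, we apply one energy estimate twice. For the network's residual, it shows that the weights stay in $\mathcal B$. For the difference of the two residuals, it gives agreement on the training set. The same two bounds give agreement on the fresh points by Cauchy–Schwarz. The table compares the two proofs.

| Step | Hu et al. (2020) | This paper |
|---|---|---|
| Infinite width | A Taylor expansion per layer and El Karoui's fourth-moment bound | One Hermite series and the bound on $Q$ |
| Finite width | Two matrix Bernstein inequalities, a truncation argument, two width regimes | A variance bound and Rudelson's inequality |
| Change of the Jacobian | Two lemmas with two cases each | One lemma |
| Training data | A comparison theorem, verified in three settings | One energy estimate |
| Distribution | Auxiliary model, Rademacher complexity, fresh sample, union bound over time | Cauchy–Schwarz and Chebyshev on a fresh sample |

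## 4 Conclusion

Early-time linearity of two-layer networks follows from one relative kernel bound and one energy estimate, whichever layers are trained. The dynamical part of the proof uses the architecture only through the zero initial output, Proposition 3.3 and two elementary properties of $K$. Proving the analogous kernel bound for deep or convolutional networks is therefore a natural route to the extensions that Hu et al. observed experimentally.

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- L. Carratino, A. Rudi and L. Rosasco. Learning with SGD and random features. *NeurIPS*, 2018.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
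- S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.
- L. C. Evans. *Partial Differential Equations*, 2nd edition. AMS, 2010.
- W. Hu, L. Xiao, B. Adlam and J. Pennington. The surprising simplicity of the early-time learning dynamics of neural networks. *NeurIPS*, 2020. arXiv:2006.14599.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.
- S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 2022.
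- A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Annals of Statistics*, 2022.
- P. Nakkiran et al. SGD on neural networks learns functions of increasing complexity. *NeurIPS*, 2019.
- M. Nguyen and N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.
- A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NeurIPS*, 2017.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012. arXiv:1011.3027.
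- C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

# Appendices

Appendix A states the standard facts that we cite. Appendix B proves the energy estimate, and Appendix C proves the statements of Section 3.

## A Standard Lemmas

**Lemma A.1 (Hanson–Wright; Rudelson and Vershynin, 2013, Theorem 1.1).** *If $\xi$ has independent, centered, $O(1)$-subgaussian coordinates, then for every square matrix $M$ and every $p>0$,*
$$\Pr\big[|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|>p\big]\le2\exp\Big(-\Omega\big(\min\{p^2/\|M\|_F^2,\ p/\|M\|\}\big)\Big).$$
*Integrating the tail gives $\operatorname{Var}(\xi^\top M\xi)\lesssim\|M\|_F^2$.*

**Lemma A.2 (Rudelson, 1999; in this form, Vershynin, 2012, Theorem 5.48).** *Let $\xi_1,\dots,\xi_N$, $N\ge2$, be i.i.d. random vectors. Put $M=\mathbb E\,\xi_1\xi_1^\top$ and $L=\frac{\log N}N\,\mathbb E\max_i\|\xi_i\|^2$. Then*
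$$\mathbb E\Big\|\frac1N\sum_i\xi_i\xi_i^\top-M\Big\|\lesssim\sqrt{\|M\|L}+L.$$

To bound $L$, we use that the largest absolute value among $N$ variables, each $O(1)$-subgaussian, has $k$-th moment $O(\log^{k/2}N)$ for fixed $k$.

**Lemma A.3 (Hermite polynomials; see O'Donnell, 2014, Chapter 11).** *The normalized Hermite polynomials $h_0=1,\ h_1(p)=p,\ \dots$ form an orthonormal basis of $L^2(\mathcal N(0,1))$. If $g,g'$ are jointly Gaussian and standard, with correlation $\rho$, then $\mathbb E[h_k(g)h_{k'}(g')]=\rho^k1_{\{k=k'\}}$. For Lipschitz $F$ and $k\ge1$, Gaussian integration by parts gives $\mathbb E[F'(g)h_{k-1}(g)]=\sqrt k\,\mathbb E[F(g)h_k(g)]$.*

## B General Result on Perturbed Linear Dynamics

For a sequence of vectors $a=(a_s)$, define the energy
$$\mathcal E_t(a)=\|a_t\|^2+\eta\sum_{s=0}^t\|a_s\|_H^2.$$

**Lemma B.1 (energy estimate).** *Let $K\succeq0$ and $H=K+I/\tau$, with $\eta\|K\|\le\frac12$ and $\eta\le\tau$. Let $P$ be an orthogonal projection and let $\eta t\le\tau$. If $Pa_0=a_0$ and $a_{s+1}=a_s-\eta P(Ka_s+b_s)$ for $s<t$, then*
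$$\mathcal E_t(a)\lesssim\|a_0\|^2+\eta\sum_{s<t}\|b_s\|_{H^{-1}}^2.$$

*Proof.* We have $Pa_s=a_s$ and $\eta\|H\|\le\frac32$. Expanding the square,
$$\begin{aligned}\|a_{s+1}\|^2-\|a_s\|^2&\le-2\eta\,a_s^\top(Ka_s+b_s)+2\eta^2\|Ka_s\|^2+2\eta^2\|b_s\|^2\\&\le-\eta\,a_s^\top Ka_s+2\eta\|a_s\|_H\|b_s\|_{H^{-1}}+3\eta\|b_s\|_{H^{-1}}^2.\end{aligned}$$
Put $A^2=\eta\sum_{s<t}\|a_s\|_H^2$ and $B^2=\eta\sum_{s<t}\|b_s\|_{H^{-1}}^2$. Summing and using Cauchy–Schwarz, for every $t'\le t$,
$$\|a_{t'}\|^2+\eta\sum_{s<t'}a_s^\top Ka_s\le\Gamma:=\|a_0\|^2+2AB+3B^2.$$
Since $H=K+I/\tau$, this gives $A^2\le\Gamma+(\eta t/\tau)\Gamma\le2\Gamma$. Hence $2AB\le A^2/4+4B^2\le\Gamma/2+4B^2$, and so $\Gamma\le2\|a_0\|^2+14B^2$. Finally, $\mathcal E_t(a)\le A^2+\frac52\|a_t\|^2\le5\Gamma$. ∎

## C Omitted Details in Section 3

If $T<1$, only $t=0$ occurs and both models are zero. We therefore assume $T\ge1$, that is, $\eta\le\tau$. In C.1–C.4 we fix inputs satisfying Claim 3.1, which is proved independently in C.6.

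### C.1 Formulae for the Jacobian and the Linear Kernel

Let $J_1$ and $J_2$ be the Jacobians of $u$ with respect to $W$ and $v$. The matrix $J$ consists of the blocks of the trained layers. For $a\in\mathbb R^{2n}$,
$$[J_1^\top a]_{w_l}=\frac1{\sqrt{mn}}\sum_{i}a_i\,v_l\,\phi'(w_l^\top z_i)\,z_i,\qquad J_2=\frac{\phi(ZW^\top)}{\sqrt{mn}}. \tag{2}$$
With $\mathbf q=(q(x_i))_{i\le2n}$ and $\kappa=(\lambda_1+\lambda_2/2)\vartheta_1^2$, the linear kernel is
$$nK=\lambda_2\,\mathbf q\mathbf q^\top+(\lambda_1+\lambda_2)\zeta^2ZZ^\top+\kappa\|S\|_F^2\,\mathbf 1\mathbf 1^\top. \tag{3}$$
The last two terms have norm $O(n/d)$, and $q(x_i)=\vartheta_0+O(\delta)$. Therefore
$$a^\top Ka\lesssim\lambda_2\vartheta_0^2\,\frac{(\mathbf 1^\top a)^2}n+\Big(\lambda_2\delta^2+\frac1d\Big)\|a\|^2.$$
With the hypothesis on $\eta$, this gives the two properties of $K$ that the dynamics require:
$$\eta\|K\|\le\tfrac12,\qquad\qquad \|a\|_H^2\lesssim\frac{\log d}d\,\|a\|^2\quad\text{for all }a\perp\mathbf 1. \tag{4}$$

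### C.2 The NTK at Initialization

Let $K^*=\mathbb E[J(\theta_0)J(\theta_0)^\top]$, where the expectation is over the initialization.

**Lemma C.1.** $\|K^*-K\|_{\rm rel}=\tilde O(d^{-\alpha/2})$.

*Proof.* Put $\sigma_i=\|z_i\|$, $\rho_{ij}=z_i^\top z_j/(\sigma_i\sigma_j)$ and $\mu_k(\sigma)=\mathbb E[\phi(\sigma g)h_k(g)]$. By Lemma A.3, the function $p\mapsto\sigma\phi'(\sigma p)$ has $(k-1)$-th Hermite coefficient $\sqrt k\,\mu_k(\sigma)$. So both layers fit into one series. With $w\sim\mathcal N(0,I_d)$,
$$\begin{aligned}nK^*_{ij}&=\lambda_1\,z_i^\top z_j\,\mathbb E[\phi'(w^\top z_i)\phi'(w^\top z_j)]+\lambda_2\,\mathbb E[\phi(w^\top z_i)\phi(w^\top z_j)]\\&=\sum_{k\ge0}(\lambda_1k+\lambda_2)\,\mu_k(\sigma_i)\mu_k(\sigma_j)\,\rho_{ij}^k.\end{aligned}$$
For $\sigma\in[\frac12,2]$, Parseval's identity gives $\sum_k(k+1)\mu_k(\sigma)^2=\mathbb E[\phi(\sigma g)^2+\sigma^2\phi'(\sigma g)^2]\lesssim1$. By Cauchy–Schwarz, the terms with $k\ge3$ sum to $O(|\rho_{ij}|^3)=O(\delta^3+1_{\{i=j\}})$.

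For $k\le2$, let $\omega$ be the standard Gaussian density and write $\mu_k(\sigma)=\int\phi(p)\,h_k(p/\sigma)\,\omega(p/\sigma)\,\sigma^{-1}dp$. Derivatives in $\sigma$ do not fall on $\phi$, and $|\phi(p)|\lesssim1+|p|$. Hence $\mu_k$ has three bounded derivatives on $[\frac12,2]$. We have $\mu_0(1)=\vartheta_0$, $\mu_1(1)=\zeta$ and $\mu_2(1)=\vartheta_1/\sqrt2$. Moreover,
$$\mu_0'(\sigma)=\mathbb E[g\phi'(\sigma g)]=\int\phi'(p)\,p\,\sigma^{-2}\omega(p/\sigma)\,dp,$$
so $\mu_0'(1)=\vartheta_1$ and $\mu_0''(1)=\mathbb E[(g^3-2g)\phi'(g)]=2\vartheta_2$. Taylor's theorem now gives
$$\mu_0(\sigma_i)=q(x_i)+O(\delta^3),\qquad \frac{\mu_1(\sigma_i)}{\sigma_i}=\zeta+O(\delta),\qquad \frac{\mu_2(\sigma_i)}{\sigma_i^2}=\frac{\vartheta_1}{\sqrt2}+O(\delta).$$
Setting $\Lambda=\operatorname{diag}(\mu_1(\sigma_i)/\sigma_i)$, we obtain
$$nK^*=\lambda_2\,\mathbf q\mathbf q^\top+(\lambda_1+\lambda_2)\,\Lambda ZZ^\top\Lambda+\kappa\big[(z_i^\top z_j)^2\big]_{i,j}+E,\qquad |E_{ij}|\lesssim\delta^3+1_{\{i=j\}}.$$

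Compare this with (3). We have $\|E\|\lesssim n\delta^3+1$ and $\|\Lambda ZZ^\top\Lambda-\zeta^2ZZ^\top\|\lesssim\delta n/d$. The matrix $[(z_i^\top z_j)^2]$ is the Gram matrix of the vectors $\operatorname{vec}(z_iz_i^\top)$, which are the rows of $Q+\mathbf 1\operatorname{vec}(S)^\top$. Its distance from $\|S\|_F^2\mathbf 1\mathbf 1^\top$ in spectral norm is therefore at most
$$\|Q\|^2+2\sqrt{2n}\,\|S\|_F\|Q\|=\tilde O(nd^{-1-\alpha/2}).$$
Altogether $\|K^*-K\|=\tilde O(d^{-1-\alpha/2})$, and (1) finishes the proof. ∎

**Lemma C.2.** *With high probability, $\|J(\theta_0)J(\theta_0)^\top-K^*\|_{\rm rel}=\tilde O(d^{-\alpha/2})$.*

*Proof.* All Jacobians here are evaluated at $\theta_0$. Since $JJ^\top=\lambda_1J_1J_1^\top+\lambda_2J_2J_2^\top$, it suffices to bound the expected deviation for each trained layer.

The $(i,j)$ entry of $J_1J_1^\top$ is $z_i^\top z_j/n$ times an average of $m/2$ independent bounded variables. Hence
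$$\mathbb E\big\|J_1J_1^\top-\mathbb EJ_1J_1^\top\big\|_F^2\lesssim\frac1{mn^2}\sum_{i,j}(z_i^\top z_j)^2\lesssim\frac{\delta^2+1/n}m=\tilde O(d^{-2-\alpha}).$$
By (1), the deviation in relative norm is $\tilde O(d^{-\alpha/2})$.

If $\lambda_2=1$, then $H^{-1/2}J_2J_2^\top H^{-1/2}$ is the average of $\xi_l\xi_l^\top$ over the $m/2$ i.i.d. vectors $\xi_l=H^{-1/2}\phi(Zw_l(0))/\sqrt n$. Their second moment matrix is dominated by $H^{-1/2}K^*H^{-1/2}$, which has norm at most $2$ by Lemma C.1. Also,
$$\|\xi_l\|^2\lesssim\frac\tau n\big(n+\|Z\|^2\|w_l(0)\|^2\big)\lesssim\tau\big(1+\|w_l(0)\|_\infty^2\big).$$
Lemma A.2 thus applies with $L\lesssim\tau(\log m)^2/m$. This is $\tilde O(d^{-\alpha})$, because $(\log m)^2/m$ is decreasing for large $m$. The expected deviation is again $\tilde O(d^{-\alpha/2})$. ∎

### C.3 The NTK near Initialization

**Lemma C.3.** *Let $\gamma=(d/m)^{1/3}$. With high probability, $\|J(\theta)-J(\theta_0)\|^2=\tilde O(\gamma/d)$ for all $\theta\in\mathcal B$.*

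*Proof.* Both kinds of activation satisfy
$$|\phi'(p')-\phi'(p)|^2\lesssim1_{\{|p|\le\gamma\}}+(p'-p)^2/\gamma^2. \tag{5}$$
In case (i), this holds because $\phi'$ is Lipschitz and $\gamma\le1$. In case (ii), the left side is bounded, and it vanishes unless $|p|\le\gamma$ or $|p'-p|\ge\gamma$.

Each event $|w_l(0)^\top z_i|\le\gamma$ has probability at most $2\gamma/(\sqrt{2\pi}\|z_i\|)\le\gamma$. Apply Hoeffding's inequality to the $m/2$ independent neurons, and note that $m\gamma^2\ge d$. With probability at least $1-2ne^{-d}$, for every $i$ this event occurs for at most $2\gamma m$ indices $l\le m$.

For $\theta\in\mathcal B$, put $U_{li}=v_l\phi'(w_l^\top z_i)-v_l(0)\phi'(w_l(0)^\top z_i)$. Using (5), $|v_l(0)|=1$ and the boundedness of $\phi'$, for every $i$,
$$\frac1m\sum_lU_{li}^2\lesssim\frac{\|v-v(0)\|^2}m+\gamma+\frac{\|W-W(0)\|_F^2}{m\gamma^2}\lesssim\gamma+\frac{R^2}{m\gamma^2}=\tilde O(\gamma).$$
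By (2), every unit vector $a$ then satisfies
$$\big\|(J_1(\theta)-J_1(\theta_0))^\top a\big\|^2\le\frac{\|Z\|^2}{mn}\sum_{l,i}a_i^2U_{li}^2=\tilde O(\gamma/d).$$
Since $\phi$ is Lipschitz, we also have $\|J_2(\theta)-J_2(\theta_0)\|_F^2\lesssim\|Z\|^2R^2/(mn)=\tilde O(\gamma^3/d)$. ∎

*Proof of Proposition 3.3.* Let $G(\theta)=H^{-1/2}J(\theta)$. Lemmas C.1 and C.2 give $\|G(\theta_0)\|^2\le2$. Since $\|H^{-1/2}\|\le\sqrt\tau$, Lemma C.3 gives $\|G(\theta)-G(\theta_0)\|=\tilde O(\sqrt\gamma)$ on $\mathcal B$. Thus $\|G(\theta)G(\theta')^\top-G(\theta_0)G(\theta_0)^\top\|=\tilde O(\sqrt\gamma)$ for $\theta,\theta'\in\mathcal B$. Adding the errors of Lemmas C.1 and C.2, we may take
$$\epsilon=\tilde O\big(d^{-\alpha/2}+(d/m)^{1/6}\big)=\tilde O(d^{-\alpha/6}). \tag{6}$$
∎

### C.4 Agreement on Training Data

We work on the event of Proposition 3.3. Let $P$ be the projection of $\mathbb R^{2n}$ onto its first $n$ coordinates, and set
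$$\mathbf y=n^{-1/2}(y_1,\dots,y_n,0,\dots,0),\qquad u_s=u(\theta_s),\qquad r_s=P(u_s-\mathbf y).$$
Then $u_0=0$, $\|r_0\|\le1$, and GD reads $\theta_{s+1}=\theta_s-\eta J(\theta_s)^\top r_s$.

**Step 1: the weights stay in $\mathcal B$.** Suppose that $\theta_0,\dots,\theta_t\in\mathcal B$ for some $t\le T$. For $s<t$, let $\bar J_s$ be the average of $J$ over the segment from $\theta_s$ to $\theta_{s+1}$, which lies in $\mathcal B$. Then $u_{s+1}-u_s=\bar J_s(\theta_{s+1}-\theta_s)$. This holds for piecewise linear $\phi$ too, since along the segment each preactivation is either constant or vanishes at most once.

Put $b_s=(\bar J_sJ(\theta_s)^\top-K)r_s$. By Proposition 3.3 and (1),
$$u_{s+1}=u_s-\eta(Kr_s+b_s),\qquad \|b_s\|_{H^{-1}}\le\epsilon\|r_s\|_H. \tag{7}$$
Applying $P$ gives $r_{s+1}=r_s-\eta P(Kr_s+b_s)$. By (4), Lemma B.1 applies and yields $\mathcal E_t(r)\lesssim1+\epsilon^2\mathcal E_t(r)$. Since $\epsilon\to0$,
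$$\mathcal E_t(r)\lesssim1, \tag{8}$$
with a constant independent of $t$.

Proposition 3.3 also gives $\|J(\theta_s)^\top r_s\|^2\le(1+\epsilon)\|r_s\|_H^2$ for $s\le t$. By Cauchy–Schwarz,
$$\|\theta_{t+1}-\theta_0\|\lesssim\eta\sum_{s\le t}\|r_s\|_H\le\sqrt{\eta(t+1)\,\mathcal E_t(r)}\lesssim\sqrt\tau=o(R).$$
So $\theta_{t+1}\in\mathcal B$. By induction, (7) and (8) hold up to time $T$.

**Step 2: the predictions stay close.** The vector $u_s^{\rm lin}=n^{-1/2}(f_s^{\rm lin}(x_i))_{i\le2n}$ starts at zero and satisfies $u_{s+1}^{\rm lin}=u_s^{\rm lin}-\eta KP(u_s^{\rm lin}-\mathbf y)$. Put $\Delta_s=u_s-u_s^{\rm lin}$ and $e_s=P\Delta_s$. Subtracting from (7),
$$\Delta_0=0,\qquad \Delta_{s+1}=\Delta_s-\eta(Ke_s+b_s). \tag{9}$$
Thus $e$ obeys the same recursion as $r$, but starts from zero. Lemma B.1 gives
$$\mathcal E_t(e)\lesssim\epsilon^2\mathcal E_t(r)\lesssim\epsilon^2\qquad(t\le T). \tag{10}$$
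The training discrepancy in Theorem 3.2 equals $\|e_t\|^2$. It is therefore $\tilde O(d^{-\alpha/3})$, which is at most $d^{-\alpha/4}$ for large $d$.

### C.5 Agreement on Distribution

Sum (9), and then use (1), (7), Cauchy–Schwarz, (8) and (10). For every $t\le T$,
$$\|\Delta_t\|_{H^{-1}}\le\eta\sum_{s<t}\big(\|e_s\|_H+\epsilon\|r_s\|_H\big)\lesssim\epsilon\sqrt\tau.$$
Split $\Delta_t=(\Delta',\Delta'')$ into its training and fresh halves. The vector $a=(\Delta'-\Delta'',\,\Delta''-\Delta')$ is orthogonal to $\mathbf 1$, so (4) gives
$$\|\Delta'-\Delta''\|^2=a^\top\Delta_t\le\|a\|_H\|\Delta_t\|_{H^{-1}}\lesssim\|\Delta'-\Delta''\|\;\epsilon\log d.$$
Since $\|\Delta'\|=\|e_t\|\lesssim\epsilon$, we get $\|\Delta''\|=\tilde O(\epsilon)$. Write $\chi_t(x)=\min\{(f_t(x)-f_t^{\rm lin}(x))^2,1\}$. We have shown that, with high probability over all inputs and the initialization,
$$\max_{t\le T}\ \frac1n\sum_{i=n+1}^{2n}\chi_t(x_i)=\tilde O(\epsilon^2). \tag{11}$$

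Let $t_*$ be the first iteration $t\le T$ that maximizes $\mathbb E_{x\sim\mathcal D}\,\chi_t(x)$. The function $\chi_{t_*}$ depends only on the training set and the initialization. Conditionally on these alone, its values at the fresh points are i.i.d. in $[0,1]$. By Chebyshev's inequality, their average is within $n^{-1/4}$ of $\mathbb E_x\chi_{t_*}(x)$ with probability at least $1-n^{-1/2}$. On the intersection of this event with (11),
$$\max_{t\le T}\ \mathbb E_{x\sim\mathcal D}\,\chi_t(x)\le\tilde O(\epsilon^2)+n^{-1/4}\le d^{-\alpha/4}.$$
This completes the proof of Theorem 3.2. ∎

*Remark.* Hu et al. state their rates as $d^{-\Omega(\alpha)}$. Their proofs give the exponent $\alpha/4$ for the first layer and about $\alpha/2$ in the other two settings, and the latter is recovered here as well. The term $(d/m)^{1/6}$ in (6) is absent when only the second layer is trained, since $J$ is then constant. It is dominated by $d^{-\alpha/2}$ when $m\gtrsim d^{2+\alpha}$. In either case both discrepancies are $\tilde O(d^{-\alpha})$.

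### C.6 Proof of Claim 3.1

The quantity $\|z_i\|^2=\bar x_i^\top S\bar x_i$ has mean $1$. For $i\ne j$, the quantity $z_i^\top z_j=\bar x_i^\top S\bar x_j$ is a quadratic form in $(\bar x_i,\bar x_j)$ with mean $0$. By Lemma A.1, each deviates from its mean by more than $\delta$ with probability at most $2e^{-\Omega(d\delta^2)}\le n^{-3}$. A union bound, together with $|\|z_i\|-1|\le|\|z_i\|^2-1|$, gives the first two statements.

For the other two, we apply Lemma A.2 to the rows of $Z$ and to the rows of $Q$. We have $\|z_i\|\lesssim\|\bar x_i\|_\infty$ and $\|z_iz_i^\top-S\|_F\le\|z_i\|^2+1$, so $L=\tilde O(1/n)=\tilde O(d^{-1-\alpha})$ in both cases.

The rows of $Z$ have second moment matrix $S$. Hence, with high probability,
$$\frac{\|Z\|^2}{2n}\le\|S\|+\tilde O(d^{-1-\alpha/2})\lesssim\frac1d.$$
The second moment matrix of the rows of $Q$ has norm $O(d^{-2})$. Indeed, for every $d\times d$ matrix $M$, Lemma A.1 gives
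$$\mathbb E\langle z_iz_i^\top-S,M\rangle^2=\operatorname{Var}\big(\bar x_i^\top S^{1/2}MS^{1/2}\bar x_i\big)\lesssim\|S\|^2\|M\|_F^2.$$
Hence, with high probability, $\|Q\|^2/(2n)=\tilde O(d^{-2}+L)=\tilde O(d^{-1-\alpha})$. ∎
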